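\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Proj}{Proj}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}

\title{Two-sided Matrix Regression with Several Observations:\\ Polynomial-time Prediction for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the two-sided regression model $Y_t=A^*X_tB^*+E_t$, $t=1,\ldots,T$, the unknown matrices have sizes $n\times m$ and $q\times p$. When $T=1$, an SVD predicts optimally whatever the design. When $T>1$, the known efficient procedures reach the parametric rate only under conditions on the design. We remove these conditions. If $A^*$ or $B^{*\top}$ has full column rank and condition number $\kappa$, we build a polynomial-time predictor whose risk under Gaussian noise is $O(\kappa\log(2\kappa)\,\sigma^2(nm+pq))$, for every $T$, every design, every signal strength and every value of the other factor. This is the minimax rate when $\kappa$ is bounded. The predictor learns the row space of the signal from the response of a convex denoiser to added rows of pure noise. A lower bound for low-degree polynomials gives evidence that no efficient predictor improves the linear dependence on $\kappa$. A second, greedy predictor allows designs that depend on past noise. It is nearly optimal for matrix autoregressions with one well-conditioned factor, unit roots included.
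\end{abstract}

\section{Introduction}

Many data sets are sequences of tables, such as economic indicators recorded by country every quarter. To predict one table from another, it is natural to mix the rows by one matrix and the columns by a second one. The tables that serve as features are seldom well behaved. Consecutive ones may be almost equal, and there are often fewer tables than entries in one table. It is therefore useful to have guarantees that ask nothing of the design.

{\bf Model.} For $t\in[T]$ we observe $Y_t\in\R^{n\times p}$ and $X_t\in\R^{m\times q}$ with
\begin{equation}\label{eq:model}
Y_t=A^*X_tB^*+E_t,\qquad A^*\in\R^{n\times m},\quad B^*\in\R^{q\times p}.
\end{equation}
Put $N=Tp$ and $D=nm+pq$. We place the observations side by side:
$$
Y=(Y_1,\ldots,Y_T)\in\R^{n\times N},\qquad Z(B)=(X_1B,\ldots,X_TB)\in\R^{m\times N}.
$$
Then $Y=M^*+E$, where $M^*=A^*Z^*$ and $Z^*=Z(B^*)$. The loss of a predictor $\hat M$ is $\|\hat M-M^*\|_F^2$.

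Bettache and Butucea \cite{BB} studied \eqref{eq:model} for $T=1$. They showed that least squares, although not convex, has an explicit solution which predicts at the optimal rate for any design. Their motivation was the matrix autoregression of \cite{CXY}, where $X_t=Y_{t-1}$, and they noted that the iterative algorithms used there come with no guarantee on their limits. Their solution is special to $T=1$, where $\{AXB\}$ is simply a set of matrices of bounded rank. This leaves the question of whether several observations can be pooled efficiently and optimally, with the design still arbitrary.

Without the requirement of efficiency the answer is known. Model \eqref{eq:model} is a trace regression with the rank-one parameter $vec(A^*)vec(B^*)^\top$. By \cite{LRZZ}, global least squares has a loss of order $\sigma^2D$, up to a logarithm, for any design.

Efficient procedures fall into two groups. Those in the first group allow any design but lose in the rate. If all four dimensions equal $d$, one SVD per observation or unstructured least squares gives $\sigma^2d^2(T\wedge d^2)$ instead of $\sigma^2d^2$. Nuclear norm penalization gives a slow rate, which grows with the size of the signal \cite{RT}. Those in the second group restrict the design. They include the explicit estimators of \cite{CT} and \cite{Bet} and the scaled gradient descent of \cite{ZFZW}. They also include the recent analysis of alternating least squares in \cite{XSKM}, which assumes stability, restricted strong convexity and incoherence. In sparse regression there is good evidence that efficient procedures cannot do without such restrictions \cite{ZWJ,BDT,KKMR}.

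{\bf Contributions.} We show that two-sided regression behaves differently. Write $\kappa(A)=\sigma_1(A)/\sigma_m(A)$ for a matrix with $m$ columns, with $\kappa(A)=\infty$ if $\rank A<m$, and let $\kappa^*=\kappa(A^*)\wedge\kappa(B^{*\top})$. In Section~\ref{sec:sdp} we construct a polynomial-time predictor such that, for every design,
$$
\E\|\hat M-M^*\|_F^2\le C\,\kappa^*\log(2\kappa^*)\,\sigma^2(nm+pq).
$$
In the square case with bounded $\kappa^*$, this gains the whole factor $T\wedge d^2$. To our knowledge it is the first efficient procedure for $T>1$ that attains the parametric rate with no condition on the design. Section~\ref{sec:greedy} gives a greedy predictor which pays $\kappa^2$ and two logarithms, but satisfies an oracle inequality and covers sub-Gaussian noise and nonstationary autoregressions. Section~\ref{sec:lower} contains a minimax lower bound for each design. It also contains a computational lower bound that matches the factor $\kappa^*$ up to logarithms. The latter is a theorem about low-degree polynomials, and its extension to all efficient predictors is conditional. Proofs are in Section~\ref{sec:proofs}.

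Several of our tools are borrowed. The convex relaxation comes from the noncommutative Grothendieck inequality \cite{Pis,NRV} and is used as in atomic norm denoising \cite{BTR}. Splitting a Gaussian observation into independent copies is known as data fission \cite{LDWR}. The Jacobian of a denoiser is probed with artificial noise in \cite{RBU} and is read as an adaptive projection in \cite{MKSF}. Invertibility of one factor is used in \cite{LS} to linearize calibration problems with random designs. The main new ingredient is Proposition~\ref{prop:key}.

{\bf Notations.} We write $[k]=\{1,\ldots,k\}$, and $\wedge$, $\vee$ for the minimum and the maximum. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. Its Frobenius, operator and nuclear norms are $\|M\|_F$, $\|M\|_{op}$ and $\|M\|_*$. Its pseudo-inverse is $M^\dagger$, and $[M]_r$ is its best approximation of rank at most $r$. The Frobenius scalar product is $\langle\cdot,\cdot\rangle$, the semidefinite order is $\preceq$, and projectors are orthogonal. The letter $C$ denotes absolute constants. Running times are counted in the real-number model with exact linear algebra and Gaussian sampling, but semidefinite programs are solved only approximately. Polynomial time means expected time polynomial in $n,m,p,q,T$ and $\log(2+\|Y\|_F/\sigma)$.

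\section{Semidefinite norm penalized learning}\label{sec:sdp}

In this section the design is deterministic and arbitrary, and $E$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma$ known. A \emph{copy of variance $\tau^2$} is a matrix equal to $M^*$ plus independent $\mathcal N(0,\tau^2)$ entries. From $Y$ one can generate independent copies of variances $\tau_1^2,\ldots,\tau_k^2$ whenever $\sum_a\tau_a^{-2}\le\sigma^{-2}$. Indeed, $\Diag(\tau_a^2)-\sigma^2\mathbf 1\mathbf 1^\top$ is then positive semidefinite, and it suffices to add to each entry of $Y$ a Gaussian vector with this covariance.

We look for a projector $Q$ of $\R^N$ such that $M^*Q$ is small and $I-Q$ has small rank. Multiplying a fresh copy by $I-Q$ then gives a good predictor.

\subsection{Improving a given projector}

Fix a projector $Q$ and let $\mathcal S_Q=\{Z(B)Q:B\in\R^{q\times p}\}$, a linear space of dimension at most $pq$. Call a random pair $(G,S)$ with values in $\R^{2n\times m}\times\mathcal S_Q$ \emph{admissible} if
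\begin{equation}\label{eq:adm}
\E\, GG^\top\preceq I_{2n},\qquad \E\, G^\top G\preceq I_m,\qquad \E\|S\|_F^2\le 1 .
\end{equation}
For $W\in\R^{2n\times N}$, let $|W|_Q$ be the supremum of $\E\langle W,GS\rangle$ over admissible pairs. Given $\tau>0$, define
$$
\lambda=24\,\tau\sqrt D,\qquad \mathcal B=\{W:|W|_Q\le\lambda\},\qquad U(W)=W-\Proj_{\mathcal B}(W).
$$
Equivalently, $U(W)$ minimizes $\frac12\|W-U\|_F^2$ plus $\lambda$ times the gauge at $U$ of the convex set $\{\E\, GS:(G,S)\text{ admissible}\}$. Both $\E\, GS$ and \eqref{eq:adm} are linear in the matrix of second moments of $(G,S)$, so this is a semidefinite program.

The denoiser $U$ acts on matrices with $2n$ rows, while the data have only $n$. We fill the remaining rows with pure noise and record what the denoiser does to them. Let $Y'$ be a copy of variance $\tau^2$ and let $\Xi$ be an independent $n\times N$ standard Gaussian matrix. Writing $U_{\rm low}$ for the last $n$ rows of $U$, set
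\begin{equation}\label{eq:K}
K=\frac1{n\tau}\,\E_\Xi\Big[\Xi^\top\, U_{\rm low}\binom{Y'}{\tau\Xi}\Big]\in\R^{N\times N}.
\end{equation}

\begin{proposition}\label{prop:key}
Assume that $\|A^*\|_{op}=1$ and $\kappa(A^*)\le\kappa$, and put $s=\|Z^*Q\|_F$. Almost surely $K$ is symmetric and $0\preceq K\preceq Q$. Its expectation $\bar K$ satisfies
\begin{align}
\Tr\big(Z^*(Q-\bar K)Z^{*\top}\big)&\le\kappa\lambda s,\label{eq:k1}\\
\Tr\big(M^*(Q-\bar K)M^{*\top}\big)&\le\lambda s,\label{eq:k2}\\
n\Tr\bar K&\le 2\lambda s/\tau^2+1.\label{eq:k3}
\end{align}
\end{proposition}

The normalization of $A^*$ costs nothing, since a scalar can be moved to $B^*$. By \eqref{eq:k1}, the kernel $K$ captures most of $Z^*Q$ as soon as $s$ is much larger than $\kappa\lambda$. This includes the directions which $A^*$ shrinks. By \eqref{eq:k3}, it does so with few degrees of freedom. The reason is a symmetry. The denoiser commutes with rotations of the $2n$ rows, so its linear response on an empty row reproduces exactly its mean action on the signal.

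We approximate \eqref{eq:K} by an average over $\lceil768\kappa^2N^3\rceil$ draws of $\Xi$, computing each value of $U$ within $\tau/(16\kappa N)$ in Frobenius norm. Let $\tilde K$ be the Frobenius projection of this average on the set of symmetric matrices between $0$ and $Q$. Let $\Pi$ be the spectral projector of $\tilde K$ for the eigenvalues at least $1/2$. We define the new projector
$$
\textsc{Step}(Q,Y',\tau)=Q-\Pi .
$$

\subsection{Prediction for a given condition number}

Fix $\kappa\ge1$ and put $J=8+2\lceil\log_2\kappa\rceil$. A \emph{pass at level $\tau$} takes a pilot $\tilde M$ and fresh independent copies $Y^{(0)},\ldots,Y^{(J)}$ of variances $\tau_j^2=2^j\tau^2$. It starts from the projector $Q_J$ on the kernel of $[\tilde M]_m$, computes
$$
Q_{j-1}=\textsc{Step}(Q_j,Y^{(j)},\tau_j),\qquad j=J,\ldots,1,
$$
and returns $Y^{(0)}(I-Q_0)$.

The predictor $\hat M_\kappa$ takes a copy of variance $2\sigma^2$ as its first pilot. It runs passes at the levels given by $\tau^2=2^{i+2}\sigma^2$, for $i=\lceil\log_2(2N)\rceil,\ldots,1$, and each output is the next pilot. All these copies can be generated, because $\frac12+\sum_{i\ge1}\sum_{j\ge0}2^{-i-j-2}=1$. When $\kappa\ge N$ we simply set $\hat M_\kappa=Y$. Section~\ref{sec:algorithm} summarizes the procedure.

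\begin{theorem}\label{th:main}
The predictor $\hat M_\kappa$ runs in polynomial time. For every $T\ge1$, every design, every $B^*$ and every $A^*$ with $\kappa(A^*)\le\kappa$,
$$
\E\|\hat M_\kappa-M^*\|_F^2\le C\kappa\log(2\kappa)\,\sigma^2(nm+pq).
$$
\end{theorem}

The parameters need not be identifiable, and $B^*$ may have any rank. The predictor is in general not of the form $AZ(B)$.

{\bf Remark.} The proof uses only that $Z^*$ lies in a known linear space. Any such space may replace $\{Z(B)\}$, with its dimension in place of $pq$. This covers linear constraints on $B^*$ and signals of the form $A^*\sum_\ell X_{t,\ell}B^*_\ell$.

\subsection{Condition-adaptive prediction}

Split $Y$ into two copies $Y'$ and $Y''$ of variance $2\sigma^2$. For each integer $0\le h\le\lceil\log_2(T(n\vee p))\rceil$, compute from $Y'$ two candidates of index $h$. The first is $\hat M_{2^h}$. The second is the same predictor in the transposed model $Y_t^\top=B^{*\top}X_t^\top A^{*\top}+E_t^\top$, transposed back. Let $\hat M$ be the candidate $M$ that minimizes $\|Y''-M\|_F^2+16\sigma^2h$, where $h$ is the index of $M$.

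\begin{theorem}\label{th:adapt}
The predictor $\hat M$ runs in polynomial time. For every $T\geq 1$, every design and all $A^*$, $B^*$, with $\kappa^*=\kappa(A^*)\wedge\kappa(B^{*\top})$,
$$
\E\|\hat M-M^*\|_F^2\le C\kappa^*\log(2\kappa^*)\,\sigma^2(nm+pq).
$$
\end{theorem}

\section{Greedy learning}\label{sec:greedy}

Splitting the data is not possible when the design depends on past noise. We now give a deterministic procedure. It is a forward selection in the spirit of \cite{SGS,BRW}. Those analyses give an error that decays polynomially in the number of steps, or else require strong convexity. Here the decay is geometric for every design.

Having chosen $B_1,\ldots,B_k$, let $P_k$ be the projector on the span of the rows of $Z(B_1),\ldots,Z(B_k)$, with $P_0=0$. Put $Q_k=I-P_k$ and
$$
\rho_k=\max\{\|YS^\top\|_*:\ S\in\mathcal S_{Q_k},\ \|S\|_F\le1\}.
$$
Choose $B_{k+1}$ so that $S_k=Z(B_{k+1})Q_k$ satisfies $\|S_k\|_F\le1$ and $\|YS_k^\top\|_*\ge\rho_k/3$.

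This can be done in polynomial time. By Theorem~1 and Remark~2 of \cite{NRV}, any real bilinear form can be maximized over pairs of orthogonal matrices within a factor $3$ in polynomial time. Now $\rho_k$ is the maximum of $\langle Y,GS\rangle$ over a contraction $G$ and the coordinates of $S$ in an orthonormal basis of $\mathcal S_{Q_k}$. Contractions, and in particular vectors of norm at most one, are exactly the corner blocks of large enough orthogonal matrices.

The fit $YP_k$ has the form $\sum_{j\le k}A_jZ(B_j)$, so it defines a linear map $\hat\Phi_k(X)=\sum_{j\le k}A_jXB_j$. We stop when $\rho_k=0$, which happens after at most $N$ steps, and keep $\hat\Phi_k$ constant afterwards.

\begin{theorem}\label{th:greedy}
For arbitrary data, all $k\ge0$, all $B$ and all $A$ with $\kappa(A)<\infty$,
$$
\sum_{t=1}^T\|Y_t-\hat\Phi_k(X_t)\|_F^2\le\sum_{t=1}^T\|Y_t-AX_tB\|_F^2+\Big(1-\frac1{9\kappa(A)^2}\Big)^k\|Y\|_F^2 .
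$$
\end{theorem}

Suppose now that $Y_t=M_t^*+E_t$, where $X_t$ and $M^*_t$ are measurable with respect to $\mathcal F_{t-1}$ for some filtration, $E_t$ is $\mathcal F_t$-measurable, and
\begin{equation}\label{eq:subg}
\E\big[e^{\langle V,E_t\rangle}\mid\mathcal F_{t-1}\big]\le e^{\sigma^2\|V\|_F^2/2}\qquad\text{for all }V\in\R^{n\times p}.
\end{equation}
Fix $\mu,R>0$ and $\delta\in(0,1)$, and put $\ell=\log(2Tnp(1+R/\mu)/\delta)$. Add to the sample the $mq$ artificial pairs $(X,Y)=(\sqrt\mu\,e_ie_j^\top,0)$, which act as a ridge penalty, and run the greedy procedure. Let $\hat k\ge1$ minimize the residual sum of squares on the enlarged sample plus $C_1\sigma^2D\ell k$, where $C_1$ is a large enough absolute constant.

\begin{theorem}\label{th:oracle}
With probability at least $1-\delta-\P(\sum_t\|X_t\|_F^2>R)$,
\begin{align*}
\sum_{t=1}^T\|\hat\Phi_{\hat k}(X_t)-M_t^*\|_F^2\le\inf_{A,B}\Big\{&3\sum_{t=1}^T\|AX_tB-M_t^*\|_F^2+3\mu\|A\|_F^2\|B\|_F^2\\
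&+C\kappa(A)^2\sigma^2D\,\ell\,\log\big(e+\|Y\|_F^2/\sigma^2\big)\Big\}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:mar}
Let $Y_t=A^*Y_{t-1}B^*+E_t\in\R^{m\times q}$, with $Y_0=0$ and noise satisfying \eqref{eq:subg}. Suppose that $\|(A^*)^j\|_{op}\|(B^*)^j\|_{op}\le a$ for $0\le j\le T$. Take $\mu=\sigma^2/a^2$ and $R=2a^2\sigma^2T^3mq/\delta$. With probability at least $1-2\delta$,
$$
\frac1T\sum_{t=1}^T\|\hat\Phi_{\hat k}(Y_{t-1})-A^*Y_{t-1}B^*\|_F^2\le C\kappa(A^*)^2\,\frac{\sigma^2(m^2+q^2)}T\,\log^2\Big(\frac{2aTmq}\delta\Big).
$$
\end{corollary}

The growth bound $a$ enters only through its logarithm. Unit roots, cointegration and polynomial growth are therefore allowed, and the covariance of the noise may be singular.

\section{Lower bounds}\label{sec:lower}

We return to the Gaussian setting of Section~\ref{sec:sdp}.

\subsection{Minimax lower bound}

Let $r_1=\max_B\rank Z(B)$ and $r_2=\rank(X_1^\top,\ldots,X_T^\top)$. If $p\ge q$, then $r_1=\rank(X_1,\ldots,X_T)$.

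\begin{proposition}\label{prop:minimax}
Let $n\ge m$ and $\kappa>1$. For every design and every predictor $\check M$,
$$
\sup_{\kappa(A^*)\le\kappa,\ B^*}\E\|\check M-M^*\|_F^2\ge\sigma^2(nr_1\vee pr_2).
$$
\end{proposition}

The equalities $r_1=m$ and $r_2=q$ mean that the design has no redundant row or column. For each such design and each fixed $\kappa>1$, Theorem~\ref{th:main} is thus optimal up to a constant.

\subsection{Computational lower bound}

The factor $\kappa$ is not needed statistically \cite{LRZZ}. We give evidence that it is needed computationally. As in \cite{BDT,KKMR}, the design hides directions of small variance along which the signal is read.

Take $n=m=2r$, $q=m^2$ and $p=1$, so that $D=2m^2$, and let $1\le\kappa\le\sqrt m$. Put
$$
\beta=\frac{\kappa-1}{\kappa+1},\qquad\nu=\sqrt{1-\beta},\qquad\Lambda_0=\Diag\big((1-\beta)I_r,(1+\beta)I_r\big).
$$
Draw independently and uniformly a unit vector $b\in\R^q$, signs $\varepsilon\in\{\pm1\}^r$, and two $r\times r$ orthogonal matrices $O_1,O_2$. Let $P_\varepsilon$ be the permutation matrix that exchanges the coordinates $i$ and $r+i$ whenever $\varepsilon_i=-1$. Set
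$$
O=\Diag(O_1,O_2)P_\varepsilon,\qquad\Lambda=O^\top\Lambda_0O=I-\beta\Diag(\varepsilon,-\varepsilon),\qquad A=\nu\Lambda_0^{-1}O .
$$
Then $\kappa(A)=\kappa$. We consider two laws for the sample $(X_t,Y_t)_{t\le T}$.
\begin{itemize}
\item Under $\P_1$, $X_t=G_t(I-bb^\top)+\Lambda^{1/2}g_tb^\top$ and $Y_t=AX_tb+E_t$, where $G_t$, $g_t$ and $E_t$ are independent and standard Gaussian. Given the parameters, $Y_t$ has the fixed covariance $\Sigma=\Diag(2I_r,(1+1/\kappa)I_r)$.
\item Under $\P_0$, the $X_t$ are standard Gaussian and the $Y_t$ are $\mathcal N(0,\Sigma)$, all independent.
\end{itemize}

\begin{theorem}\label{th:lowdeg}
(i) If $1\le T\le\kappa m/L^2$, then every polynomial $f$ of degree at most $L$ in the entries of the sample satisfies
$$
(\E_1f-\E_0f)^2\le CL^{-1/2}\,{\rm Var}_0(f).
$$
(ii) Let $m\to\infty$. Suppose that a polynomial-time predictor has risk $o(\sigma^2mT)$, uniformly over designs, over $B^*$ and over $\kappa(A^*)\le\kappa$. Then a polynomial-time test distinguishes $\P_1$ from $\P_0$ with both error probabilities tending to zero.
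\end{theorem}

Choose $L=\lceil\log^2m\rceil$ and $T=\lfloor\kappa m/L^2\rfloor$. In view of (i), the low-degree heuristic \cite{KWB} predicts that no such test exists. We state this as an assumption on this particular pair of laws, since the heuristic is not valid for all problems \cite{BHJK}. Under this assumption, (ii) excludes polynomial-time predictors with worst-case risk
$$
o\big(\kappa\,\sigma^2D/\log^4D\big).
$$
For these dimensions and all $\kappa\le\sqrt m$, the best risk in polynomial time is then $\kappa\sigma^2D$ up to logarithms, against $\sigma^2D$ without computational constraint.

{\bf Remark.} The hard instance has $q$ much larger than $m$. We do not know whether the rate $\sigma^2d^2$ can be attained efficiently for every design when all four dimensions equal $d$ and both factors are ill conditioned.

\section{Proofs}\label{sec:proofs}

{\bf Basic facts.} We use $|\Tr M|\le\|M\|_*$, $\|M_1M_2\|_*\le\|M_1\|_{op}\|M_2\|_*$ and $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$. The unit ball of a normed space of dimension $d$ contains an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. For a closed convex set $\mathcal B$, the function $\frac12{\rm dist}(\cdot,\mathcal B)^2$ is convex and has the $1$-Lipschitz gradient $W\mapsto W-\Proj_{\mathcal B}(W)$. Its Hessian exists almost everywhere and lies between $0$ and $I$. Finally, by Gaussian isoperimetry, if a set has probability at least $1/2$ under $\mathcal N(0,\tau^2I)$, then the expected squared distance to this set is at most $\tau^2$.

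\begin{lemma}\label{lem:noise}
If $\mathcal E\in\R^{2n\times N}$ has independent $\mathcal N(0,\tau^2)$ entries, then $\P(|\mathcal E|_Q\le\lambda/2)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\psi(W)$ be the maximum of $\langle W,GS\rangle$ over deterministic $G$ and $S\in\mathcal S_Q$ with $\|G\|_{op}\le1$ and $\|S\|_F\le1$. We first show that $|W|_Q\le\sqrt3\,\psi(W)$. This is a form of the little noncommutative Grothendieck inequality, and we follow the truncation argument of \cite{HM}.

An admissible pair may be replaced by the centered Gaussian pair with the same second moments. Write $G=\sum_kg_kG_k$ with independent standard normal $g_k$, and let $H_{kl}=G_kG_l^\top$. Wick's formula gives
$$
\E(GG^\top)^2=\Big(\sum_kH_{kk}\Big)^2+\sum_{k,l}H_{kl}H_{kl}^\top+\sum_{k,l}H_{kl}^2 .
$$
The first two terms are at most $I$ by \eqref{eq:adm}. The third is at most the second, as one sees by expanding $\sum_{k,l}(H_{kl}-H_{lk})(H_{kl}-H_{lk})^\top\succeq0$. Hence $\E(GG^\top)^2\preceq3I$, and likewise $\E(G^\top G)^2\preceq3I$.

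Write $G=G'+G''$, where $G'$ is obtained by capping the singular values of $G$ at $c=\sqrt3/2$. Since $(x-c)_+\le x^2/(4c)$, both $\E\, G''G''^\top$ and $\E\, G''^\top G''$ are at most $I/4$. So $(2G'',S)$ is admissible, and $\E\langle W,GS\rangle\le c\,\psi(W)+\frac12|W|_Q$. Taking the supremum proves the claim.

Now take $1/4$-nets of the two unit balls in the definition of $\psi$, each for its own norm. They give at most $9^{2D}$ pairs, and $\psi(\mathcal E)$ is at most twice the maximum over these pairs. Each $\langle\mathcal E,GS\rangle$ is centered Gaussian with variance at most $\tau^2$. With probability at least $1/2$, therefore,
$$
|\mathcal E|_Q\le2\sqrt3\,\tau\sqrt{2\log(2\cdot9^{2D})}\le12\tau\sqrt D ,
$$
which is $\lambda/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Let $\phi=\frac12{\rm dist}(\cdot,\mathcal B)^2$, so that $U=\nabla\phi$. The set $\mathcal B$ has two invariances. First, it is invariant under translation by any matrix $V(I-Q)$. Thus $U(W)$ depends only on $WQ$, and $U(W)=U(W)Q$. Second, it is invariant under left multiplication by any $2n\times2n$ orthogonal matrix $O$, because $(OG,S)$ is admissible when $(G,S)$ is. Thus $U(OW)=OU(W)$.

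Put $S=Z^*Q$ and $H=\binom{A^*S}{0}$. By the first invariance,
$$
U\binom{Y'}{\tau\Xi}=U(H+\mathcal E),
$$
where $\mathcal E$ has independent $\mathcal N(0,\tau^2)$ entries.

\emph{The kernel is an average of Hessian blocks.} For $i\in[n]$, let $\nabla_i^2$ denote the $N\times N$ diagonal block of the Hessian that corresponds to row $n+i$. Gaussian integration by parts in \eqref{eq:K} gives, almost surely,
$$
K=\frac1n\sum_{i=1}^n\E_\Xi\nabla^2_i\phi(H+\mathcal E).
$$
Hence $K$ is symmetric and $0\preceq K\preceq I$. Since $K=KQ$, we get $0\preceq K\preceq Q$. The function $F(V)=\E\,\phi(V+\mathcal E)$ is smooth and convex, and $\bar K=\frac1n\sum_i\nabla_i^2F(H)$.

\emph{The kernel reproduces the mean of the denoiser.} The law of $\mathcal E$ is rotation invariant, so $\nabla F(OH)=O\nabla F(H)$. Take $O=e^{u\Omega}$ with $\Omega$ skew-symmetric and differentiate at $u=0$:
$$
\nabla^2F(H)[\Omega H]=\Omega\,\nabla F(H).
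$$
Choose $\Omega=e_{n+i}e_j^\top-e_je_{n+i}^\top$ with $i,j\in[n]$. The last $n$ rows of $H$ vanish, so the only nonzero row of $\Omega H$ is row $n+i$, which equals row $j$ of $A^*S$. Row $n+i$ of the last display therefore reads
$$
e_j^\top A^*S\,\nabla_i^2F(H)=e_j^\top\nabla F(H).
$$
Averaging over $i$ shows that $A^*S\bar K$ consists of the first $n$ rows of $\E\, U(H+\mathcal E)$. Let $\bar W=\E\Proj_{\mathcal B}(H+\mathcal E)=H-\E\, U(H+\mathcal E)$, and let $\bar W_{\rm up}$ be its first $n$ rows. We have shown that
\begin{equation}\label{eq:identity}
A^*S(Q-\bar K)=\bar W_{\rm up}.
\end{equation}
By convexity $\bar W\in\mathcal B$. Using deterministic admissible pairs, we get $\|\bar W_{\rm up}S^\top\|_*\le\lambda s$. With $\Theta=S(Q-\bar K)S^\top$, identity \eqref{eq:identity} gives $\|A^*\Theta\|_*\le\lambda s$. Since $A^{*\dagger}A^*=I_m$ and $\|A^{*\dagger}\|_{op}\le\kappa$,
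$$
\Tr\Theta=\Tr(A^{*\dagger}A^*\Theta)\le\kappa\lambda s,\qquad\Tr(A^*\Theta A^{*\top})\le\lambda s .
$$
These are \eqref{eq:k1} and \eqref{eq:k2}.

\emph{The kernel has a small trace.} Write $U=U(H+\mathcal E)$, $W=H+\mathcal E-U\in\mathcal B$ and $V=U-H=\mathcal E-W$. By Lemma~\ref{lem:noise} and isoperimetry, we can write $\mathcal E=\frac12W'+\mathcal E'$ with $W'\in\mathcal B$ and $\E\|\mathcal E'\|_F^2\le\tau^2$. We have
$$
2\langle\mathcal E,V\rangle=\langle W',V\rangle+2\langle\mathcal E',V\rangle,\qquad\langle\mathcal E,V\rangle=\langle W,V\rangle+\|V\|_F^2 .
$$
Subtracting,
$$
\langle\mathcal E,V\rangle=\langle W'-W,U\rangle-\langle W'-W,H\rangle+2\langle\mathcal E',V\rangle-\|V\|_F^2 .
$$
The first term is nonpositive, by the characterization of a projection. The second is at most $2\lambda s$, because $H=\binom{A^*}0S$ and $\|A^*\|_{op}=1$. The last two add up to at most $\|\mathcal E'\|_F^2$. Integration by parts and $\nabla^2F\succeq0$ now give
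$$
n\tau^2\Tr\bar K\le\tau^2\Tr\nabla^2F(H)=\E\langle\mathcal E,V\rangle\le2\lambda s+\tau^2 ,
$$
which is \eqref{eq:k3}.

\subsection{Proof of Theorem~\ref{th:main}}

If $\kappa\ge N$, the risk is $\sigma^2nN\le\kappa\sigma^2D$. Let $\kappa<N$, and normalize $\|A^*\|_{op}=1$.

\emph{Running time.} The number of evaluations of $U$ is polynomial. Each one is a convex program in a scalar $u$ and a positive semidefinite matrix of size at most $2D$, subject to \eqref{eq:adm} with right-hand sides multiplied by $u$. We may restrict it to $0\le u\le1+\|W\|_F^2/\lambda$. The objective is strongly convex in $U$. The ellipsoid method thus reaches the required accuracy in polynomial time.

\emph{One step.} Equivariance under $\Diag(I_n,-I_n)$ gives $U_{\rm low}\binom{Y'}0=0$. Since $U$ is $1$-Lipschitz, $\|U_{\rm low}\|_F\le\tau\|\Xi\|_F$. One draw of $\Xi^\top U_{\rm low}/(n\tau)$ therefore has Frobenius norm at most $\|\Xi\|_F^2/n$, whose second moment is at most $3N^2$. With our choices, the sampling error and the numerical error each have expected Frobenius norm at most $1/(16\kappa\sqrt N)$. The final projection does not increase the distance to $K$. Hence $\E\|\tilde K-K\|_*\le1/(8\kappa)$.

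The output $Q'=Q-\Pi$ satisfies $Q'\preceq2(Q-\tilde K)$, and $\rank\Pi\le2\Tr\tilde K$. Proposition~\ref{prop:key} then yields
\begin{align}
\E\|Z^*Q'\|_F^2&\le2\kappa\lambda s+s^2/(4\kappa),\label{eq:s1}\\
\E\|M^*Q'\|_F^2&\le2\lambda s+s^2/(4\kappa),\label{eq:s2}\\
n\,\E\rank\Pi&\le4\lambda s/\tau^2+2+n/4.\label{eq:s3}
\end{align}
Within a pass these bounds hold conditionally on $Q_j$, because $Y^{(j)}$ is independent of $Q_j$.

\emph{One pass.} Let $M^+$ be the output of a pass at level $\tau$. We claim that
\begin{equation}\label{eq:pass}
\E\|\tilde M-M^*\|_F^2\le2^{J+13}\tau^2D\quad\Longrightarrow\quad\E\|M^+-M^*\|_F^2\le2^{16}\kappa J\tau^2D .
\end{equation}
Put $s_j=\|Z^*Q_j\|_F$ and $\lambda_j=24\tau_j\sqrt D$. We show by downward induction that
\begin{equation}\label{eq:ind}
\E s_j^2\le64\kappa^2\lambda_j^2 .
\end{equation}
Since $\rank M^*\le m$, we have $\|M^*Q_J\|_F\le\|M^*-[\tilde M]_m\|_F\le2\|M^*-\tilde M\|_F$. Also $s_J\le\kappa\|M^*Q_J\|_F$. Thus $\E s_J^2\le2^{15}\kappa^2\tau_J^2D$, which implies \eqref{eq:ind} for $j=J$. If \eqref{eq:ind} holds for $j$, then $\E s_j\le8\kappa\lambda_j$, and \eqref{eq:s1} gives
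$$
\E s_{j-1}^2\le16\kappa^2\lambda_j^2+16\kappa\lambda_j^2\le32\kappa^2\lambda_j^2=64\kappa^2\lambda_{j-1}^2 .
$$
This proves \eqref{eq:ind}. By \eqref{eq:s2}, $\E\|M^*Q_0\|_F^2\le32\kappa\lambda_1^2=36864\,\kappa\tau^2D$. By \eqref{eq:s3}, each step has $n\,\E\rank\Pi\le18434\,\kappa D$. As $Y^{(0)}$ is independent of $Q_0$,
\begin{align*}
\E\|M^+-M^*\|_F^2&=\E\|M^*Q_0\|_F^2+n\tau^2\,\E\rank(I-Q_0)\\
&\le\tau^2\big(36864\,\kappa D+nm+18434\,\kappa DJ\big).
\end{align*}
This proves \eqref{eq:pass}.

\emph{All passes.} The first pilot has risk $2\sigma^2nN\le2\sigma^2ND$, so it satisfies the hypothesis of \eqref{eq:pass} at the first level. From one pass to the next, $\tau^2$ is halved. The conclusion of \eqref{eq:pass} then implies the next hypothesis provided that $2^J\ge16\kappa J$, which holds for our $J$. The last pass has $\tau^2=8\sigma^2$, so the final risk is at most $2^{19}\kappa J\sigma^2D$.

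\subsection{Proof of Theorem~\ref{th:adapt}}

Condition on the candidates. For a candidate $M$, let $h(M)$ be its index and $d(M)=\|M-M^*\|_F$. We have $\langle Y''-M^*,M-M^*\rangle=\sqrt2\,\sigma\, d(M)g(M)$ with $g(M)$ standard normal, so
$$
2|\langle Y''-M^*,M-M^*\rangle|\le\tfrac12d(M)^2+4\sigma^2g(M)^2 .
$$
Comparing the criterion at $\hat M$ and at any candidate $M$ gives
$$
\tfrac12d(\hat M)^2\le\tfrac32d(M)^2+16\sigma^2h(M)+4\sigma^2g(M)^2+4\sigma^2\sum_{M'}\big(g(M')^2-4h(M')\big)_+ .
$$
There are two candidates per index, so the last sum has bounded expectation. Take the candidate of index $\lceil\log_2\kappa^*\rceil$ on the side that attains $\kappa^*$, and apply Theorem~\ref{th:main}. If this index is out of range, then $\kappa^*\ge N$, and we take the largest index. Its candidate is $Y'$, whose risk is $2\sigma^2nN\le2\kappa^*\sigma^2D$.

\subsection{Proofs of results in Section~\ref{sec:greedy}}

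\begin{proof}[Proof of Theorem~\ref{th:greedy}]
Let $F_k=\|YQ_k\|_F^2$. The matrix $P_{k+1}-P_k$ is the projector on the row space of $S_k$. Therefore
$$
\rho_k/3\le\|Y(P_{k+1}-P_k)S_k^\top\|_*\le\|Y(P_{k+1}-P_k)\|_F=\sqrt{F_k-F_{k+1}} .
$$
On the other hand, with $S=Z(B)Q_k$,
\begin{align*}
\|Y-AZ(B)\|_F^2&\ge\|YQ_k-AS\|_F^2=F_k-2\langle YS^\top,A\rangle+\|AS\|_F^2\\
&\ge F_k-2\sigma_1(A)\rho_k\|S\|_F+\sigma_m(A)^2\|S\|_F^2\ \ge\ F_k-\kappa(A)^2\rho_k^2 .
\end{align*}
The gap $\gamma_k=F_k-\|Y-AZ(B)\|_F^2$ thus satisfies
$$
\gamma_{k+1}\le\gamma_k-\frac{\rho_k^2}9\le\Big(1-\frac1{9\kappa(A)^2}\Big)\gamma_k .
$$
We conclude with $\gamma_0\le\|Y\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Let $\mathcal K_k$ be the set of maps $\Phi(X)=\sum_{j\le k}A_jXB_j$. Identify $\Phi$ with the matrix $\sum_jvec(A_j)vec(B_j)^\top$, of size $nm\times pq$ and rank at most $k$. Then $\|\Phi\|_F^2=\sum_{i,j}\|\Phi(e_ie_j^\top)\|_F^2$ and $\|\Phi(X)\|_F\le\|\Phi\|_F\|X\|_F$. Put
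$$
d_\Phi=(\Phi(X_t)-M_t^*)_{t\le T},\qquad\mathcal R(\Phi)=\|d_\Phi\|_F^2+\mu\|\Phi\|_F^2 .
$$
The residual sum of squares on the enlarged sample is $\mathcal L(\Phi)=\|E\|_F^2+\mathcal R(\Phi)-2\langle E,d_\Phi\rangle$. Let $\omega=C_1\sigma^2D\ell$. We show that, with the stated probability,
\begin{equation}\label{eq:unif}
2|\langle E,d_\Phi\rangle|\le\tfrac12\mathcal R(\Phi)+\omega k\qquad\text{for all }k\ge1,\ \Phi\in\mathcal K_k .
\end{equation}

Let $v^2=2\sigma^2Tnp/\delta$. By Markov's inequality, $\|E\|_F\le v$ with probability at least $1-\delta/2$. Put $r_0=2v/\sqrt\mu$ and $\eta=\sigma^2/(v\sqrt R)$. A matrix of $\mathcal K_k$ with norm at most $r_0$ is the product of an $nm\times k$ contraction and a $k\times pq$ matrix of Frobenius norm at most $r_0$. These matrices therefore have a deterministic $\eta$-net of size at most $(1+4r_0/\eta)^{kD}$.

For a fixed $\Phi_0$, the blocks of $d_{\Phi_0}$ are predictable. By \eqref{eq:subg},
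$$
\E\exp\Big(\pm\frac{\langle E,d_{\Phi_0}\rangle}{4\sigma^2}-\frac{\|d_{\Phi_0}\|_F^2}{32\sigma^2}\Big)\le1 .
$$
Let $u_k=kD\log(1+4r_0/\eta)+\log(2^{k+2}/\delta)$. By a union bound, with probability at least $1-\delta/2$ we have $2|\langle E,d_{\Phi_0}\rangle|\le\frac14\|d_{\Phi_0}\|_F^2+8\sigma^2u_k$ for all $k\ge1$ and all $\Phi_0$ in the $k$-th net.

Work on these two events and on $\{\sum_t\|X_t\|_F^2\le R\}$. If $\|\Phi\|_F>r_0$, then $2|\langle E,d_\Phi\rangle|\le\frac12\|d_\Phi\|_F^2+2v^2\le\frac12\mathcal R(\Phi)$. Otherwise some net point satisfies $\|d_\Phi-d_{\Phi_0}\|_F\le\sigma^2/v\le\sigma$, and
$$
2|\langle E,d_\Phi\rangle|\le\tfrac12\|d_\Phi\|_F^2+8\sigma^2u_k+\tfrac52\sigma^2 .
$$
Since $u_k\le CkD\ell$, this gives \eqref{eq:unif} for $C_1$ large enough.

Now let $\Phi(X)=AXB$. Use \eqref{eq:unif}, the definition of $\hat k$, Theorem~\ref{th:greedy} on the enlarged sample, and \eqref{eq:unif} again. For every $k\ge1$,
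\begin{align*}
\tfrac12\mathcal R(\hat\Phi_{\hat k})&\le\mathcal L(\hat\Phi_k)-\|E\|_F^2+\omega k\\
&\le\tfrac32\mathcal R(\Phi)+\omega(k+1)+e^{-k/(9\kappa(A)^2)}\|Y\|_F^2 .
\end{align*}
Take $k=\lceil9\kappa(A)^2\log(e+\|Y\|_F^2/\sigma^2)\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mar}]
Unrolling the recursion gives $\|Y_t\|_F\le a\sqrt T\|E\|_F$. With probability at least $1-\delta/2$, therefore, $\sum_t\|Y_{t-1}\|_F^2\le\|Y\|_F^2\le R$. Apply Theorem~\ref{th:oracle} at $(A^*,B^*)$. The ridge term satisfies $\mu\|A^*\|_F^2\|B^*\|_F^2\le\sigma^2mq$, and both logarithms are at most $C\log(2aTmq/\delta)$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Fix $A$ with orthonormal columns. As $B$ varies, $AZ(B)$ ranges over a linear space of dimension $pr_2$. Next fix $B$ with $\rank Z(B)=r_1$. The map $A\mapsto AZ(B)$ is linear of rank $nr_1$, and $\{\kappa(A)\le\kappa\}$ is a cone with nonempty interior. Its image thus contains balls of dimension $nr_1$ and of any radius. The minimax risk for a Gaussian mean over a ball of dimension $d$ tends to $\sigma^2d$ as the radius grows.
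\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowdeg}]
(i) The method is that of \cite{BKW} for spiked Wishart matrices. Consider the vectors $(vec(X_t),\Sigma^{-1/2}Y_t)$. They are standard Gaussian under $\P_0$. Under $\P_1$, given the parameters, they are independent centered Gaussian vectors. Since $A\Lambda=\nu O$, their covariance is $I+\Delta$ with
$$
\Delta=V\Delta_0V^\top,\quad V=\Diag(b\otimes I_m,I_m),\quad\Delta_0=\begin{pmatrix}\Lambda-I&\Gamma^\top\\ \Gamma&0\end{pmatrix},\quad\Gamma=\nu\Sigma^{-1/2}O .
$$
Let $(h_\alpha)$ be the orthonormal Hermite basis under $\P_0$. By the Cauchy--Schwarz inequality, it suffices to bound $\sum_{1\le|\alpha|\le L}(\E_1h_\alpha)^2$.

The conditional expectation $\E_\Delta h_\alpha$ vanishes when $|\alpha|$ is odd. It is a homogeneous polynomial of degree $j$ in $\Delta$ when $|\alpha|=2j$. For small symmetric $\Delta$ and $\Delta'$, the two likelihood ratios have scalar product $\det(I-\Delta\Delta')^{-T/2}$ in $L^2(\P_0)$. Apply Parseval's identity and compare homogeneous parts. The resulting polynomial identities hold for all $\Delta$ and $\Delta'$. With primes denoting an independent draw of the parameters, and $[z^j]$ the coefficient of $z^j$, we obtain
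\begin{equation}\label{eq:herm}
\sum_{|\alpha|=2j}(\E_1h_\alpha)^2=\E\,[z^j]\exp\Big(\sum_{k\ge1}\frac{w_kz^k}k\Big),\qquad w_k=\frac T2\Tr\big((\Delta\Delta')^k\big).
\end{equation}

Let $x=\langle b,b'\rangle$ and $H_x=V^\top V'=\Diag(xI_m,I_m)$. Then $\Tr((\Delta\Delta')^k)=\Tr((\Delta_0H_x\Delta_0'H_x)^k)$. For $k=1$ this gives
$$
w_1=T\beta^2x^2\langle\varepsilon,\varepsilon'\rangle+T\nu^2x\,\zeta,\qquad\zeta=\Tr(O^\top\Sigma^{-1}O').
$$
Both $H_{|x|}^{1/2}\Delta_0H_{|x|}^{1/2}$ and its primed version have size $2m$ and operator norm at most $|x|+\nu\sqrt{|x|}$. With $y=2x^2+2\nu^2|x|$, it follows that $|w_k|\le Tm\,y^k\le(\sqrt{Tm}\,y)^k$ for $k\ge2$. Hence $|w_k|\le\xi^k$ for all $k\ge1$, where
$$
\xi=Tx^2|\langle\varepsilon,\varepsilon'\rangle|+T\nu^2|x\zeta|+\sqrt{Tm}\,y .
$$
The series in \eqref{eq:herm} is then dominated coefficientwise by $(1-\xi z)^{-1}$, so \eqref{eq:herm} is at most $\E\,\xi^j$.

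The variables $mx$, $\langle\varepsilon,\varepsilon'\rangle/\sqrt m$ and $\zeta$ are sub-Gaussian with an absolute constant. For $\zeta$, condition on $\varepsilon$ and $O'$. It is then a sum of two terms $\Tr(O_i^\top C_i)$ with $\|C_i\|_{op}\le1$, and we use concentration on the orthogonal group. Moreover, $x$ is independent of the other two variables, and $\nu^2\le2/\kappa$. Therefore
$$
(\E\,\xi^L)^{1/L}\le C\Big(\frac{TL^{3/2}}{m^{3/2}}+\frac{TL}{\kappa m}+\frac{\sqrt{Tm}\,L}{m^2}+\frac{\sqrt{TmL}}{\kappa m}\Big).
$$
Since $T\le\kappa m/L^2$ and $\kappa\le\sqrt m$, the four terms are at most $L^{-1/2}$, $L^{-1}$, $m^{-3/4}$ and $L^{-1/2}$. Also $T\ge1$ forces $L\le m^{3/4}$. Thus $\E\,\xi^j\le(C/\sqrt L)^j$ for $j\le L$. Summing over $1\le j\le L/2$ and enlarging $C$ proves (i).

(ii) By scaling we may use the predictor at $\sigma^2=2$. Let $\Xi$ be an independent standard Gaussian matrix and $Y^\pm=Y\pm\Xi$. Apply the predictor to the design and to $Y^+$, and call the result $\check M$. Let $\chi$ be the mean of the squares of the $rT$ entries in the first $r$ rows of $Y^--\check M$.

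Under $\P_1$, given the design and the parameters, both $Y^+$ and $Y^-$ follow model \eqref{eq:model} with $\sigma^2=2$. The risk bound gives $\|\check M-M^*\|_F^2=o(rT)$ in probability, so $\chi\to2$ in probability.

Under $\P_0$, corresponding entries of $Y^+$ and $Y^-$ in the first $r$ rows have variance $3$ and covariance $1$. Given the design, $Y^+$ and $\check M$, these entries of $Y^-$ are independent Gaussian variables of variance $8/3$. Hence $\chi$ stochastically dominates $8/(3rT)$ times a chi-square variable with $rT$ degrees of freedom.

The test that chooses $\P_1$ when $\chi\le7/3$ therefore has vanishing errors.
\end{proof}

\section{Auxiliary results}\label{sec:algorithm}

Algorithm~\ref{alg:main} collects the steps of the predictor of Theorem~\ref{th:main}.

\begin{algorithm}[h]
\caption{The predictor $\hat M_\kappa$}\label{alg:main}
\textbf{Input:} data $(X_t,Y_t)_{t\le T}$, noise level $\sigma$, bound $1\le\kappa<N$\\
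\textbf{Define:} $J=8+2\lceil\log_2\kappa\rceil$, \ $i_0=\lceil\log_2(2N)\rceil$, \ $\tau_{ij}^2=2^{i+j+2}\sigma^2$\\
\textbf{Initialize:} split $Y$ into independent copies, $\tilde M$ of variance $2\sigma^2$ and $Y^{(i,j)}$ of variance $\tau_{ij}^2$, for $1\le i\le i_0$ and $0\le j\le J$
\begin{algorithmic}
\For{$i=i_0,\ldots,1$}
\State $Q\gets$ projector on the kernel of $[\tilde M]_m$
\For{$j=J,\ldots,1$}
\State $Q\gets\textsc{Step}(Q,Y^{(i,j)},\tau_{ij})$
\EndFor
\State $\tilde M\gets Y^{(i,0)}(I-Q)$
\EndFor
\end{algorithmic}
\textbf{Output:} $\tilde M$
\end{algorithm}

\end{document}
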